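# High-Dimensional Limits of Nearest-Neighbor Divergence Estimates under Log-Concave Nuisance Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernels on sample sets can be built from fixed-$k$ nearest-neighbor divergence estimates. These are consistent in fixed dimension, but they are used in dimensions well above the logarithm of the sample size $n$. We ask what they compute there. We consider two samples of comparable size that differ in a fixed number of bounded features. Independently of these, they share $d\to\infty$ nuisance features with an arbitrary isotropic log-concave joint law. Suppose that $(\log n)/d\to c\in(0,\infty)$. Along a subsequence of dimensions, and for all but countably many $c$, the Kullback–Leibler (KL) estimate converges to an explicit functional of *Gaussian-smoothed* densities, with a bandwidth set by the nuisance law and $c$. So do the Rényi and Hellinger estimates, under a tail condition and for large enough fixed $k$. The KL limit can be negative even after symmetrization. We also prove that the KL estimate is consistent for all pairs of positive continuous densities on a common convex body if and only if $d=o(\log n)$.

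## 1 Introduction

In many learning problems each input is a whole group of observations, such as the patches of an image. Sutherland, Xiong, Póczos and Schneider [1] regard each group as a sample from a density and build kernels from estimated divergences between these densities. Their estimator uses only $k$th nearest-neighbor distances, with $k$ fixed. One of its attractions is that no smoothing kernel has to be chosen on the feature space.

Its guarantee concerns a fixed dimension and a growing sample. Yet the scene classification experiment of [1] has about 1815 points per group in more than 50 dimensions. For data that fill so many dimensions, nearest neighbors are far apart, and the argument for consistency does not apply.

Here we ask what quantity the estimator converges to in such a regime. We answer this for groups that differ in a few bounded *signal* features and share many *nuisance* features. The nuisance vector is independent of the signal and may have any isotropic log-concave law. It has no effect on the true divergences.

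We first find the *limit of the estimator* when $n=e^{cd+o(d)}$. Let $p,q$ be the signal densities, and let $p_h,q_h$ be their convolutions with a Gaussian of width $h$. For equal sample sizes,

$$\text{the KL estimate tends to }\ \theta\int p\log\frac{p_h}{q_h}\quad\text{instead of}\quad\int p\log\frac pq .$$

Here $\theta=-R'(c)/R(c)$ and $h^2=-R(c)R'(c)$, where $R(c)\sqrt d$ is the typical nearest-neighbor distance. The function $R$ always exists along a subsequence, and we need it to be differentiable at $c$. Thus the estimator does have a smoothing kernel: it is Gaussian even when the nuisance features are not, and they choose its bandwidth. Rényi estimates obey a similar formula under a tail condition and a lower bound on $k$.

We then locate the *threshold for consistency*. For positive continuous signal densities on a common convex body, the KL estimate is consistent for every pair exactly when $d=o(\log n)$.

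Finally, we show that the limit can *reverse similarities*. Near every such $p$ there is a $q$ for which the symmetrized KL limit is negative. When the Hellinger formula applies, the corresponding kernel rates $q$ as more similar to $p$ than a second sample from $p$ is.

## 2 Related Work

**Fixed dimension.** The estimator of [1] extends those of Póczos and Schneider [2], Wang et al. [3] and Leonenko et al. [4]. We use their idea that rescaled neighbor distances have gamma limits. Later work gives finite-sample bounds [5], minimax rates [6] and efficient weighted versions [7], treating the dimension as a constant. Gorle and Weissman [8] find a bias law for a nearest-neighbor mutual information estimator on a Gaussian channel with vanishing noise, also in fixed dimension.

**Exponentially many samples.** For independent coordinates, the leading order of the nearest-neighbor distance is known from random coding in rate-distortion theory [9]. Chen [10] studies nearest-neighbor two-sample tests. For isotropic Gaussian data with $d/\log n$ converging, that work finds the limiting distance and norm of the nearest neighbor. Divergence estimates raise distances to a power proportional to $d$, so they depend on relative corrections of order $1/d$ to such limits.

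**Kernel density estimation.** The closest work is that of Biroli and Mézard [11], who study kernel density estimates with $(\log n)/d$ fixed. They show that below a critical bandwidth the estimate is dominated by the nearest sample points. Our result runs in the other direction, from nearest neighbors to a kernel smoother. For independent coordinates our $h$ solves the same equation as their critical bandwidth. For Gaussian data and $c=0.1$, both are about $1.37$.

**Extreme values and hubs.** The role of the slope of a rate function in extremes is familiar from the random energy model [12]. That minimizing a noisy cost produces exponential weights is the principle of the logit model [13]. In high dimension some points are neighbors of very many others [14], so we need a law of large numbers that does not use bounded degrees.

To our knowledge, neither the limits in Theorem 1 nor the threshold in Theorem 2 have been obtained before, even for Gaussian nuisance features.

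## 3 Formal Problem Setting

### 3.1 Sample sets with nuisance features

The following assumptions hold throughout. Let $p,q$ be fixed densities on $\mathbb R^s$ with bounded supports. Let $\mu_d$ be a probability measure on $\mathbb R^d$ with a log-concave density, mean zero and identity covariance. Put $\bar d=d+s$. We observe independent points

$$X_i=(U_i,Z_i)\sim P=p\otimes\mu_d\quad(i\le n),\qquad Y_j\sim Q=q\otimes\mu_d\quad(j\le m).$$

Limits are taken along a sequence with $d,n\to\infty$ and $m/n\to\tau\in(0,\infty)$, while $k\ge1$ stays fixed. We write $L=\log n$, and $X=(U,Z)$ for a generic point drawn from $P$. Convergence in probability is denoted by $\to_p$.

We call $p,q$ *regular* if they are continuous and positive on a common compact convex body $\mathcal M$ and vanish outside it.

### 3.2 The estimators

Let $\rho_k(i)$ be the distance from $X_i$ to its $k$th nearest neighbor among the other $X$'s, and $\nu_k(i)$ the same distance among the $Y$'s. Set

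$$W_i=\bar d\,\log\frac{\rho_k(i)}{\nu_k(i)} .$$

For $|\beta|<k$, the estimator $\widehat D_{-\beta,\beta}$ of [1] and the KL estimator of [3] are

$$\widehat D_\beta=\frac{\Gamma(k)^2}{\Gamma(k+\beta)\Gamma(k-\beta)}\Big(\frac{n-1}m\Big)^{\beta}\frac1n\sum_{i=1}^n e^{\beta W_i},\qquad
\widehat D_{\rm KL}=\log\frac m{n-1}-\frac1n\sum_{i=1}^nW_i .$$

Their targets are $\int p^{1-\beta}q^\beta$ and $\int p\log(p/q)$. The Rényi-$\alpha$ kernel uses $\beta=1-\alpha$, and the Hellinger kernel uses $\beta=1/2$.

### 3.3 The radius profile

Let $F_z(r)=\mu_d(\mathcal B(z,r))$ be the mass of a Euclidean ball. For $\ell>0$, define $r_z(\ell)$ by $F_z(r_z(\ell))=e^{-\ell}$. The *profile* of the nuisance features is

$$R(c)=\lim_{d\to\infty}\frac{\mathbb E\,r_Z(cd)}{\sqrt d},\qquad c>0 .$$

We show in the Appendix that every sequence $(\mu_d)$ has a subsequence along which the profile exists. The profile is positive and convex, and it tends to zero as $c\to\infty$. It therefore has a strictly negative derivative outside a countable set.

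**Assumption (E).** $L/d\to c\in(0,\infty)$, and the profile exists and is differentiable at $c$.

Under (E) we define

$$\theta=-\frac{R'(c)}{R(c)},\qquad h^2=-R(c)R'(c),\qquad p_h(u)=\int e^{-|u-v|^2/(2h^2)}p(v)\,dv,$$

and we define $q_h$ likewise.

Exponential averages are also sensitive to atypical points. Call $\bar\theta$ *admissible* if there are $\epsilon\in(0,1)$ and sets $S_d$ with $n\mu_d(S_d^{\,\mathsf c})\to0$ such that, for large $d$,

$$d\,\Big|\log\frac{r_z(\ell)}{r_z(L)}\Big|\le\bar\theta\,|\ell-L|\qquad\text{for all }z\in S_d,\ \ell\ge(1-\epsilon)L. \tag{1}$$

Section 5 gives admissible values.

## 4 Results

All proofs are in the Appendix.

### 4.1 The limit of the estimator

**Theorem 1 (Implicit smoothing).** *Assume (E).*

*(a) Let $U\sim p$ and $G,G'\sim\mathrm{Gamma}(k,1)$ be independent, and put*

$$W=\theta\log\frac{\tau\,q_h(U)\,G}{p_h(U)\,G'} .$$

*Then $\frac1n\sum_i\phi(W_i)\to_p\mathbb E\phi(W)$ for every bounded continuous $\phi$.*

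*(b) We have*

$$\widehat D_{\rm KL}\to_p\theta\int p\log\frac{p_h}{q_h}-(\theta-1)\log\tau .$$

*(c) Let $|\beta|<k$. If $\theta|\beta|\ge k$, then $\widehat D_\beta\to_p\infty$. If $\bar\theta|\beta|<k$ for some admissible $\bar\theta$, then*

$$\widehat D_\beta\to_p\frac{\Gamma(k+\theta\beta)\Gamma(k-\theta\beta)}{\Gamma(k+\beta)\Gamma(k-\beta)}\;\tau^{(\theta-1)\beta}\int p\Big(\frac{q_h}{p_h}\Big)^{\theta\beta}. \tag{2}$$

The likelihood ratio is smoothed, but the density against which it is integrated is not. When $\theta\ne1$, the exponent is also rescaled, and the limit depends on the ratio of the group sizes even if $p=q$.

### 4.2 The threshold for consistency

**Theorem 2 (Consistency).** *For any sequence $(\mu_d)$ as in Section 3.1, the following are equivalent:*

1. *$\widehat D_{\rm KL}\to_p\int p\log(p/q)$ for every regular pair $p,q$;*
2. *$d/\log n\to0$.*

*Suppose in addition that each $\mu_d$ is uniform on a convex body of diameter at most $M\sqrt d$. Then the same equivalence holds for $\widehat D_\beta$ and its target, provided $\beta\notin\{0,1\}$ and $k>C_0M|\beta|$. Here $C_0\geq 1$ is an absolute constant.*

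### 4.3 Consequences for the kernel

**Theorem 3 (Reversed similarities).** *Assume (E), and let $p$ be regular. There are regular densities $q$ on the same body, arbitrarily close to $p$ in the uniform norm, with the following properties.*

*(a) $\widehat D_{\rm KL}(X\|Y)+\widehat D_{\rm KL}(Y\|X)$ converges in probability to a negative number.*

*(b) Suppose that some $\bar\theta<2k$ is admissible. Draw a fixed number of independent sets of size $n$ from each of $P$ and $Q$. Fix $\sigma>0$, and let $\widehat K$ be the symmetrized matrix of Hellinger kernel estimates $\exp\big(-(1-\widehat D_{1/2})/(2\sigma^2)\big)$. With probability tending to one, every entry between the two classes exceeds every off-diagonal entry within a class.*

The true Hellinger kernel is positive semi-definite and separates these two classes. Now consider the inductive rule of [1], which predicts with unprojected kernel values. The score of a test set $j$ is $\sum_i\alpha_iy_i\widehat K_{ij}+b$, where $\alpha_i\ge0$ and $\sum_i\alpha_iy_i=0$. On the event in (b), positive test sets score at most $b$ and negative ones score at least $b$. Hence no choice of these coefficients classifies one test set from each class correctly.

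## 5 Examples

**Proposition 4 (Explicit constants).** *Let $L/d\to c\in(0,\infty)$. In cases (a)–(c), Assumption (E) holds for every $c$, without passing to a subsequence.*

*(a) Let the nuisance coordinates be i.i.d., and let $\zeta,\zeta'$ be independent copies of one coordinate. Put $\Phi(\lambda)=-\mathbb E\log\mathbb E[e^{-\lambda(\zeta-\zeta')^2}\mid\zeta]$, and let $\lambda>0$ solve $\Phi(\lambda)-\lambda\Phi'(\lambda)=c$. Then*

$$h^2=\frac1{2\lambda},\qquad\theta=\frac1{2\lambda\Phi'(\lambda)} .$$

*(b) Let $\mu_d$ be Gaussian, and let $\gamma\in(0,1)$ solve $\gamma^2-\gamma-\log\gamma=2c$. Then $h^2=\gamma/(1-\gamma)$ and $\theta=1/(1-\gamma^2)$. Every $\bar\theta>1/g^{-1}(2c)$ is admissible, where $g(t)=-t-\log(1-t)$ on $[0,1)$.*

*(c) Let $\mu_d$ be uniform on a ball, and put $\gamma=\sqrt{1-e^{-2c}}$. Then $h^2=(1-\gamma^2)/\gamma$ and $\theta=(1+\gamma)/(2\gamma)$. Every $\bar\theta>\theta$ is admissible.*

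*(d) In general, a finite admissible $\bar\theta$ exists if $n\,\mu_d(|z|>M\sqrt d)\to0$ for some $M$.*

For the ball, Theorem 1(c) is therefore a complete dichotomy: (2) holds if $k>\theta|\beta|$, and otherwise the estimate diverges.

The table evaluates case (b) at group sizes and PCA dimensions used in [1]. It only indicates the scale of the limiting constants, since image features need not follow our model.

| Experiment in [1] | $d$ | $n$ | $c$ | $h$ | $\theta$ |
|---|---|---|---|---|---|
| Objects | 18 | 576 | 0.353 | 0.80 | 1.18 |
| Scenes | 53 | 1815 | 0.142 | 1.20 | 1.54 |
| Sports (largest group) | 57 | 1542 | 0.129 | 1.25 | 1.59 |

At these rates the bandwidth is about one standard deviation of a normalized feature. With $\theta=1.59$, a fivefold difference in group sizes shifts the KL limit by almost one nat.

## 6 Discussion and Conclusion

In our model, the fixed-$k$ estimator acts as a Gaussian smoother at exponential sample sizes, and consistency for all regular pairs requires more than exponentially many points. The number of retained features then plays the role of a bandwidth. Theorem 3 also gives a reason, separate from sampling noise, for estimated Gram matrices to misbehave.

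Our results have several limits. We give no rates of convergence and no bound on the size of the reversal in Theorem 3. We do not know whether a profile can fail to be differentiable. We leave open the Rényi case in which $k>\theta|\beta|$ but no admissible $\bar\theta$ satisfies $k>\bar\theta|\beta|$. We have also not treated the linear and $L_2$ kernels of [1], or nuisance features that depend on the signal.

## Appendix

Constants $C$ do not depend on $d$ or $n$ and may change from line to line. We use the following known facts.

- **(F1)** Log-concavity is preserved by linear images, convolution and conditioning on a convex set. The mass of a ball is a log-concave function of its radius, by the Prékopa–Leindler inequality. A log-concave density on $\mathbb R$ with variance $v$ is at most $v^{-1/2}$ [15].
- **(F2)** The density of $\mu_d$ is at most $A^d$ for an absolute constant $A\geq1$. This is the slicing theorem [16], combined with the bound $\sup f\le e^df(0)$ for centered log-concave $f$ [17].
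- **(F3)** A 1-Lipschitz function has variance at most $C\log d$ under $\mu_d$ [18].
- **(F4)** If a random vector $T$ has a log-concave density $f$ on $\mathbb R^d$, then $\operatorname{Var}\log f(T)\le d$ [19].
- **(F5)** Suppose that convex or concave functions converge pointwise on an open interval, and that the limit is differentiable at $x$. Then their one-sided derivatives at any points $x_d\to x$ converge to its derivative at $x$. The same holds in probability for random functions.

The unit ball of $\mathbb R^d$ has volume $\bar c_d\le(2\pi e/d)^{d/2}$. Hence (F2) gives

$$F_z(r)\le(Cr/\sqrt d)^d. \tag{3}$$

### Bounds on Neighbor Distances

In the next two lemmas $\pi$ is a log-concave probability measure on $\mathbb R^D$, $D\ge6$, with density at most $A^D$ and $\int|x|^2d\pi\le AD$. We define $r_x(\ell)$ using $\pi$. It is 1-Lipschitz in $x$, and by (F1) it is convex and decreasing in $\ell$. Put

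$$\omega(x)=\sup_{\ell\ge1}\ r_x(\ell)\,e^{\ell/D}/\sqrt D .$$

**Lemma 5 (Radii).** *With $C$ depending only on $A$:*

*(i) $r_x(\ell)\ge C^{-1}\sqrt D\,e^{-\ell/D}$.*

*(ii) If $M^2\ge2A$, then $\pi(\omega>t)\le\pi(|x|>M\sqrt D)+(7M/t)^D$. Also $\int\omega^{5/4}d\pi\le C$.*

*(iii) If $0<\delta\le1$ and $\ell,\ell'\ge1+\delta D$, then $D|\log(r_x(\ell)/r_x(\ell'))|\le C\delta^{-1}\omega(x)|\ell-\ell'|$.*

*Proof.* Part (i) is the volume bound (3) for $\pi$.

For (ii), the ball $\mathcal B(0,M\sqrt D)$ has mass at least $1/2$. So each $x$ in it with $\omega(x)>t$ has a radius $r\le2M\sqrt D$ with $\pi(\mathcal B(x,r))\le(r/(t\sqrt D))^D$. By Vitali's lemma, countably many of these balls $\mathcal B(x_j,r_j)$ cover all such $x$, with the balls $\mathcal B(x_j,r_j/5)$ disjoint. The latter lie in $\mathcal B(0,\frac75M\sqrt D)$, so $\sum_jr_j^D\le(7M\sqrt D)^D$. This proves the tail bound. Taking $M=t^{3/4}$ gives $\pi(\omega>t)\le Ct^{-3/2}$, and the moment bound follows.

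For (iii), convexity and (i) give

$$-r_x'(\ell)\le\frac{r_x(\ell-\delta D)}{\delta D}\le\frac{C\omega(x)\,r_x(\ell)}{\delta D}.$$

Divide by $r_x(\ell)$ and integrate. ∎

For $\pi=\mu_d$, the convex decreasing functions $\mathbb E r_Z(cd)/\sqrt d$ thus lie between $e^{-c}/C$ and $Ce^{-c}$ when $c\geq 1/d$. Helly's selection theorem gives the claims about the profile in Section 3.3.

**Lemma 6 (Tails).** *Take an i.i.d. sample of size comparable to $n$ from a law whose density relative to $\pi$ lies between two positive constants. Write the distance from a fixed $x$ to its $k$th nearest sample point as $r_x(L+y)$. Then, uniformly in $x$ and $t\ge0$,*

$$\Pr(y>t)\le Ce^{-kt},\qquad\Pr(y<-t)\le C\exp(-e^t/C).$$

*Proof.* The first event requires $k$ points in a ball of $\pi$-mass $e^{-t}/n$, so a union bound applies. The second requires fewer than $k$ points in a ball of mass $e^t/n$. A binomial variable $N$ satisfies $\Pr(N<k)\le2^k\mathbb E2^{-N}\le2^ke^{-\mathbb EN/2}$. ∎

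In particular, for fixed $\epsilon>0$, any $2n$ such variables all exceed $-\epsilon L$ with probability tending to one.

### A Law of Large Numbers

**Lemma 7 (Empirical limit).** *Let $\theta>0$, and let $\bar p,\bar q$ be fixed functions that are positive $p$-almost everywhere. Suppose that there are measurable radii $a(x)>0$ such that the balls $B_w(x)=\mathcal B(x,a(x)e^{\theta w/\bar d})$ satisfy, for every real $w$,*

$$nP(B_w(X))=e^w\bar p(U)+o_p(1),\qquad nQ(B_w(X))=e^w\bar q(U)+o_p(1), \tag{4}$$

$$n(P+Q)\big(B_w(X_1)\cap B_w(X_2)\big)\to_p0. \tag{5}$$

*Then the conclusion of Theorem 1(a) holds with $\bar p,\bar q$ in place of $p_h,q_h$.*

*Proof.* By (4), $\Pr(X_2\in B_w(X_1))\to0$. Condition on $X_1,X_2$. For $i=1,2$, count the remaining $X$'s in $B_{w_i}(X_i)$ and the $Y$'s in $B_{w_i'}(X_i)$. By (4), (5) and the Poisson limit of the multinomial law, the four counts are asymptotically independent Poisson variables. Their means are $e^{w_i}\bar p(U_i)$ and $\tau e^{w_i'}\bar q(U_i)$.

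A $k$th neighbor lies in a ball exactly when the count is at least $k$, and $\Pr(\mathrm{Poisson}(\lambda)\ge k)=\Pr(G\le\lambda)$. Therefore

$$\Big(\bar d\log\frac{\rho_k(i)}{a(X_i)},\ \bar d\log\frac{\nu_k(i)}{a(X_i)}\Big),\qquad i=1,2,$$

converge in law to two independent copies of $\big(\theta\log\frac G{\bar p(U)},\ \theta\log\frac{G'}{\tau\bar q(U)}\big)$. So $(W_1,W_2)$ converges to two independent copies of $W$. By exchangeability, the mean of $\frac1n\sum\phi(W_i)$ tends to $\mathbb E\phi(W)$ and its variance tends to zero. ∎

### Proof of Theorem 1

*Step 1: ball masses.* By (F3), the convex functions $c'\mapsto r_Z(c'd)/\sqrt d$ converge pointwise in probability to $R$. Put $a(X)=a=r_Z(L)$. Then $a^2/d\to_pR(c)^2$, and (F5) gives

$$r_Z(L+y)^2=a^2-2h^2y+o_p(1),$$

uniformly for bounded $y$. Since $nF_Z(r_Z(L+y))=e^{-y}$, monotonicity yields

$$nF_Z\big(\sqrt{a^2+t}\big)=e^{t/(2h^2)}+o_p(1), \tag{6}$$

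uniformly for bounded $t$. The squared radius of $B_w(X)$ is $a^2+2h^2w+o_p(1)$, because $\theta R(c)^2=h^2$. The signal supports are bounded, so

$$nQ(B_w(X))=\int nF_Z\Big(\sqrt{a^2+2h^2w-|U-v|^2+o_p(1)}\Big)q(v)\,dv=e^wq_h(U)+o_p(1).$$

The same holds for $P$, which proves (4).

*Step 2: overlaps.* To prove (5) we may take $w\ge0$. Let $E_i$ be the projection of $B_w(X_i)$ on the nuisance coordinates. It is a ball that depends only on $Z_i$, and it suffices to show $n\mu_d(E_1\cap E_2)\to_p0$.

Fix $M>0$, and let $E_i'$ be the concentric ball whose squared radius is smaller by $M$. By (6),

$$n\mu_d(E_i)\to_pe^w,\qquad n\mu_d(E_i')\to_pe^{w-M/(2h^2)} .$$

On $(E_1\setminus E_1')\cap(E_2\setminus E_2')$, subtracting the two squared distances confines $\langle z,Z_1-Z_2\rangle$ to an interval of length $M$. Let $\Sigma$ be the covariance of the log-concave measure $\mu_d(\cdot\mid E_1)$. By (F1), this measure gives the slab mass at most $M/\sqrt v$, where

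$$v=(Z_1-Z_2)^\top\Sigma(Z_1-Z_2).$$

The density of $\mu_d(\cdot\mid E_1)$ is at most $nA^d\le C^d$. Its entropy is thus at least $-d\log C$. It is also at most $\frac12\log((2\pi e)^d\det\Sigma)$, the Gaussian value. Hence $\det\Sigma\ge C^{-d}$. Bounding the mass of an ellipsoid by its volume times $A^d$, we get for every fixed $t$

$$\Pr(v\le t\mid Z_1)\le A^d\,\bar c_d\,t^{d/2}(\det\Sigma)^{-1/2}\le(Ct/d)^{d/2}\to0 .$$

So $v\to_p\infty$, and $n\mu_d(E_1\cap E_2)\le2e^{w-M/(2h^2)}+o_p(1)$. Letting $M\to\infty$ proves (5). Lemma 7 now gives (a).

*Step 3: removing the signal.* Let $W_i^0$ be $W_i$ computed after deleting the signal coordinates. Let $\Delta$ be the diameter of the union of the two signal supports. Deletion lowers each squared neighbor distance by at most $\Delta^2$.

By (3) and a union bound, there is $\epsilon_0>0$ such that all nuisance vectors are at least $\epsilon_0\sqrt d$ apart, with probability tending to one. On this event

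$$\max_i|W_i-W_i^0|\le C_1\Delta^2 . \tag{7}$$

This step uses only an upper bound on $L/d$, and $C_1$ does not depend on $p,q$.

*Step 4: the KL estimate.* Write the two distances in $W_i^0$ as $r_{Z_i}(L+y_i)$ and $r_{Z_i}(L+y_i')$. Given $Z_i$, the variables $y_i,y_i'$ are independent and obey Lemma 6. By (7) and Lemma 5(iii), with probability tending to one,

$$|W_i|\le T_i:=C+C\omega(Z_i)(|y_i|+|y_i'|)\quad\text{for all }i .$$

Lemmas 5(ii) and 6 give $\mathbb ET_i^{5/4}\le C$. Hence $\frac1n\sum T_i1\{T_i>M\}$ has mean at most $CM^{-1/4}$. Apply (a) to the identity function truncated at $\pm M$, and let $M\to\infty$. This gives $\frac1n\sum W_i\to_p\mathbb EW$, which is (b).

*Step 5: the Rényi estimate.* We have $\mathbb EG^t=\Gamma(k+t)/\Gamma(k)$ for $t>-k$, and $\mathbb EG^t=\infty$ otherwise. If $\theta|\beta|\ge k$, apply (a) to $\min(e^{\beta w},M)$ and let $M\to\infty$. This proves divergence.

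Now let $\bar\theta$ be admissible with $\bar\theta|\beta|<k$. With probability tending to one, all $Z_i$ lie in $S_d$ and all $y_i,y_i'$ exceed $-\epsilon L$. Then (1) and (7) give

$$W_i\le C+\tfrac{\bar d}d\,\bar\theta\,\big((y_i)_-+(y_i')_+\big),\qquad -W_i\le C+\tfrac{\bar d}d\,\bar\theta\,\big((y_i)_++(y_i')_-\big).$$

By Lemma 6, the negative parts have bounded exponential moments of every order, and the positive parts of every order below $k$. So $e^{\beta W_i}$ is dominated on this event by a variable with a bounded moment of some order greater than one. Truncation as in Step 4 gives $\frac1n\sum e^{\beta W_i}\to_p\mathbb Ee^{\beta W}$, which is (2). ∎

### Small Balls Have Full Dimension

We first record a standard form of the Gärtner–Ellis theorem.

**Lemma 8 (Tilting).** *Let $T_d\ge0$ be random variables and $b_d$ real numbers. Suppose that $d^{-1}(\log\mathbb Ee^{-\lambda dT_d}-b_d)\to-\Phi(\lambda)$ for all $\lambda>0$, where $\Phi'$ is continuous and strictly decreasing. Then*

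$$d^{-1}\big(\log\Pr(T_d\le\Phi'(\lambda))-b_d\big)\to\lambda\Phi'(\lambda)-\Phi(\lambda).$$

*Proof.* The upper bound is Chernoff's inequality. For the lower bound, tilt by $e^{-\lambda'dT_d}$ with $\lambda'>\lambda$. Under the tilted law, Chernoff's inequality gives $T_d\to_p\Phi'(\lambda')<\Phi'(\lambda)$. Undoing the tilt gives the lower bound $\lambda'\Phi'(\lambda')-\Phi(\lambda')$. Let $\lambda'\downarrow\lambda$. ∎

We apply this conditionally on $Z$, with convergence in probability. That version follows by passing to almost surely convergent subsequences, first for rational $\lambda$.

**Lemma 9 (Small balls).** *If $\varepsilon=\varepsilon_d\to0$ is positive, then for every $b>0$*

$$\frac1d\log\frac{F_Z(b\sqrt{\varepsilon d})}{F_Z(\sqrt{\varepsilon d})}\to_p\log b .$$

*Proof.* Let $Z^t=Z+\sqrt t\,\xi$, with $\xi$ an independent standard Gaussian vector, and write its density as $e^{-V_t}$. Its entropy and Fisher information are

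$$H(t)=\mathbb EV_t(Z^t),\qquad J(t)=\mathbb E|\nabla V_t(Z^t)|^2=\mathbb E\operatorname{tr}\nabla^2V_t(Z^t).$$

The classical heat-flow identities [20] are $H'=J/2$ and $J'=-\mathbb E\operatorname{tr}[(\nabla^2V_t(Z^t))^2]$.

By (F1) and the formula $\nabla^2V_t=I/t-\operatorname{Cov}(Z\mid Z^t=\cdot)/t^2$, we have $0\preceq\nabla^2V_t\preceq I/t$. Thus $tJ(t)$ is nondecreasing, as is familiar from stochastic localization [16]. For $t<1$ it follows that

$$\tfrac12\,tJ(t)\log(1/t)\le H(1)-H(t)\le\tfrac d2\log(4\pi e)+d\log A .$$

Fix $\lambda>0$ and take $t=\varepsilon/\lambda$. The display gives $tJ(t)=o(d)$ and, on integrating $H'$, also $H(t)=H(\varepsilon)+o(d)$.

By convexity,

$$\sqrt t\,\langle\nabla V_t(Z),\xi\rangle\le V_t(Z^t)-V_t(Z)\le\sqrt t\,\langle\nabla V_t(Z^t),\xi\rangle .$$

The right side has $L_1$ norm at most $\sqrt{tJ(t)d}=o(d)$. The left side has second moment $t\,\mathbb E|\nabla V_t(Z)|^2\le2tJ(t)+2d$, because $\nabla V_t$ is $1/t$-Lipschitz. Together with (F4), this gives $V_t(Z)=H(\varepsilon)+o_p(d)$. Equivalently,

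$$\log\int e^{-\lambda|z-Z|^2/(2\varepsilon)}\mu_d(dz)=b_d-\tfrac d2\log\lambda+o_p(d),\qquad b_d=\tfrac d2\log(2\pi\varepsilon)-H(\varepsilon).$$

Apply Lemma 8 with $\Phi(\lambda)=\frac12\log\lambda$ and $\lambda=b^{-2}$. It gives $\log F_Z(b\sqrt{\varepsilon d})=b_d+d(\frac12+\log b)+o_p(d)$. ∎

### Proof of Theorem 2

*Necessity.* Suppose that $L/d$ is bounded along a subsequence. Take regular $p\ne q$ and shrink both by the same dilation. This makes $\Delta$ arbitrarily small and leaves the targets unchanged.

Couple the experiments for $(p,q)$ and $(p,p)$ by using the same nuisance vectors. By (7), with probability tending to one, their KL estimates differ by at most $2C_1\Delta^2$. Their values of $\log\widehat D_\beta$ differ by at most $2|\beta|C_1\Delta^2$. By strict Jensen's inequality, the corresponding targets differ by fixed nonzero amounts. For small $\Delta$, consistency therefore fails for one of the two pairs.

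*Sufficiency.* Let $L/d\to\infty$. Put

$$\ell_0=Ld/\bar d,\qquad r_0=r_Z(\ell_0),\qquad\eta=r_0/\sqrt d,\qquad\varepsilon=e^{-2\ell_0/d}.$$

By Lemma 5, $\log(\eta/\sqrt\varepsilon)$ is bounded in probability. In particular $\eta\to_p0$. By monotonicity, Lemma 9 holds locally uniformly in $b$. Hence

$$\Psi_d(x):=\frac1d\log\frac{F_Z(r_0\sqrt x)}{F_Z(r_0)}\to_p\frac12\log x\qquad(x>0).$$

The function $\Psi_d$ is concave, being a concave nondecreasing function of $\sqrt x$. Set it to $-\infty$ for $x\le0$. By (F5), $d\Psi_d(1+y/d)=y/2+o_p(1)$ uniformly for bounded $y$. Also, with probability tending to one, $d\Psi_d(1+y/d)\le y/3$ for all $y\le0$.

Almost surely $U$ is interior to $\mathcal M$, where $q$ is continuous and bounded. Dominated convergence therefore gives, uniformly for bounded $y$,

$$\begin{aligned}nQ\Big(\mathcal B\big(X,\sqrt{r_0^2+\eta^2y}\big)\Big)&=ne^{-\ell_0}\eta^s\int e^{d\Psi_d(1+(y-|v|^2)/d)}\,q(U+\eta v)\,dv\\&=\kappa\big(e^{y/2}q(U)+o_p(1)\big).\end{aligned}$$

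Here $\kappa=(2\pi)^{s/2}ne^{-\ell_0}\eta^s=(2\pi\eta^2/\varepsilon)^{s/2}$, so $\log\kappa$ is bounded in probability. The same holds for $P$.

Thus (4) holds with $a(X)=r_0\kappa^{-1/\bar d}$, $\theta=1$, $\bar p=p$ and $\bar q=q$. The two balls in (5) have radii $o_p(\sqrt d)$, so by (3) they are disjoint with probability tending to one. Lemma 7 applies, with

$$W=\log\frac{\tau q(U)G}{p(U)G'}.$$

It remains to pass to unbounded functions. Let $\pi=\mathrm{Unif}(\mathcal M)\otimes\mu_d$. For large $d$ it satisfies the hypotheses of Lemma 5 with $D=\bar d$ and an absolute constant. The densities of $P$ and $Q$ relative to $\pi$ lie between positive constants. Lemmas 5 and 6 then apply directly to $\rho_k(i)$ and $\nu_k(i)$. With probability tending to one they give $|W_i|\le C\omega(X_i)(|y_i|+|y_i'|)$ for all $i$. The truncation in Step 4 proves consistency of $\widehat D_{\rm KL}$.

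Under the additional hypothesis, $\pi$ is uniform on a convex body of diameter at most $2M\sqrt{\bar d}$ for large $d$. Shrinking the body toward any of its points $x$ shows that $\omega(x)\le2M$. Lemma 5(iii), with $\delta=1$, gives the analogue of (1) for $\pi$ with $\bar\theta=C_0M$. The argument of Step 5 then gives $\widehat D_\beta\to_p\int p^{1-\beta}q^\beta$. ∎

### Proof of Theorem 3

Let $q=p+\epsilon\psi$, where $\psi$ is continuous, has integral zero, and is compactly supported inside $\mathcal M$. Put $\chi=1/p_h$. Then

$$\mathcal J:=\int(p-q)\log\frac{p_h}{q_h}=\epsilon^2\iint N(u,v)\psi(u)\psi(v)\,du\,dv+O(\epsilon^3),$$

where $N(u,v)=\frac12e^{-|u-v|^2/(2h^2)}(\chi(u)+\chi(v))$.

We claim that the double integral is negative for some $\psi$. Suppose not. By approximation, $\sum_{i,j}a_ia_jN(u_i,u_j)\ge0$ for interior points $u_i$ whenever $\sum a_i=0$. We propagate this positivity by a standard analytic continuation argument.

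Restrict $N$ to a line through the interior of $\mathcal M$, parametrized by length. It is real analytic there. Call a point $x$ of the line *good* if the matrices $(\partial_u^i\partial_v^jN(x,x))_{1\le i,j\le r}$ are positive semi-definite for all $r$.

If the inequality above holds on an open interval, taking limits of finite differences shows that its points are good. Conversely, if $x$ is good, Taylor expansion at $(x,x)$ gives the inequality on an interval around $x$. The terms of order zero in either variable vanish because $\sum a_i=0$. So the good set is nonempty and open, and it is closed by continuity. It is therefore the whole line.

In particular, at every point of the line,

$$0\le\partial_u^2\partial_v^2N(x,x)=3h^{-4}\chi(x)-h^{-2}\chi''(x).$$

With $b=\sqrt3/h$, this says $(\chi'+b\chi)'\le b(\chi'+b\chi)$. Hence $\chi(x)\le Ce^{bx}$ for $x\ge0$. But $p$ has bounded support, so $\chi(x)\ge e^{(x-C)^2/(2h^2)}$ for large $x$. This contradiction proves the claim.

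Thus $\mathcal J<0$ for some $\psi$ and all small $\epsilon>0$. By Theorem 1(b), the sum in (a) tends to $\theta\mathcal J$, since the terms in $\log\tau$ cancel.

For (b), Jensen's inequality gives

$$\frac12\int p\Big(\frac{q_h}{p_h}\Big)^{\theta/2}+\frac12\int q\Big(\frac{p_h}{q_h}\Big)^{\theta/2}\ge e^{-\theta\mathcal J/4}>1 .$$

Within either class, the integral in (2) equals one. The prefactor in (2) is the same for all pairs, and the kernel is a convex, strictly increasing function of $\widehat D_{1/2}$. So the limiting entry between classes strictly exceeds the limiting entries within classes. There are finitely many entries, and (b) follows. ∎

### Proof of Proposition 4

(a) Jensen's inequality gives $0\le\Phi(\lambda)\le2\lambda$. The derivative $\Phi'$ is the expected tilted mean of $(\zeta-\zeta')^2$. It is continuous and decreases strictly from $2$ to $0$.

By the law of large numbers, Lemma 8 applies conditionally on $Z$ to $|Z'-Z|^2/d$, where $Z'$ is an independent copy of $Z$. It gives

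$$-d^{-1}\log F_Z\big(\sqrt{d\Phi'(\lambda)}\big)\to_pc(\lambda):=\Phi(\lambda)-\lambda\Phi'(\lambda).$$

The function $c(\lambda)$ increases continuously and strictly from zero, and it is unbounded by (3). Inverting and using (F3), we find $R(c(\lambda))^2=\Phi'(\lambda)$, as in [9]. Since $dc=-\lambda\,d\Phi'$, we obtain $(R^2)'=-1/\lambda$, which gives the formulas.

(b), (c) Take $S_d=\mathcal B(0,M\sqrt d)$ with $M$ large in the Gaussian case, and the whole support for the ball. We show that if $z_d\in S_d$ and $|z_d|/\sqrt d\to x$, then $r_{z_d}(c'd)/\sqrt d$ has a differentiable limit $R_x(c')$. Put $\theta_x=-R_x'/R_x$. In both cases $|Z|/\sqrt d\to_p1$, so $R=R_1$.

In the Gaussian case, Lemma 8 applies with $\Phi(\lambda)=\frac12\log(1+2\lambda)+x^2\lambda/(1+2\lambda)$. Writing $\gamma=1/(1+2\lambda)$, we get

$$R_x^2=\gamma+x^2\gamma^2,\qquad 2c'=g(1-\gamma)+x^2(1-\gamma)^2,\qquad\frac1{\theta_x}=(1-\gamma)(1+x^2\gamma).$$

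If $\theta_x>1$, the tangent to the convex function $g$ at $1-\gamma$ shows that $g(1/\theta_x)\ge2c'$. Hence $\theta_x(c')\le1/g^{-1}(2c')$ for every $x$.

For the ball, integration over slices perpendicular to $z_d$ gives

$$\frac1d\log F_{z_d}(b\sqrt d)\to\frac12\log\max_t\min\{1-t^2,\ b^2-(t-x)^2\}.$$

So $R_x(c')^2=1-\gamma^2+(x-\gamma)_+^2$, where $\gamma=\sqrt{1-e^{-2c'}}$. Then $\theta_x=1$ for $x\le\gamma$, while for $\gamma\le x\le1$

$$\theta_x=\frac{x(1-\gamma^2)}{\gamma(1+x^2-2x\gamma)}\le\theta_1=\frac{1+\gamma}{2\gamma}.$$

Setting $x=1$ gives the stated $h$ and $\theta$ in both cases.

Both upper bounds on $\theta_x(c')$ exceed one, and both are continuous and decreasing in $c'$. Let $\bar\theta$ exceed the bound at $c$, and choose $\epsilon$ so that it also exceeds the bound at $(1-\epsilon)c$. Fix $T$. By (F5) and compactness in $(x,c')$, for large $d$ we have $-d\,r_z'(\ell)/r_z(\ell)\le\bar\theta$ for all $z\in S_d$ and $(1-\epsilon)L\le\ell\le L+Td$. This gives (1) on that range.

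For larger $\ell$, Lemma 5(i) and $r_z(L)\le|z|+\sqrt{2d}$ give $d\log(r_z(L)/r_z(\ell))\le Cd+\ell-L$. This is at most $\bar\theta(\ell-L)$ if $T$ was chosen large enough.

(d) Enlarge $M$ so that $M^2\ge2A$, and take $S_d=\{\omega\le8Me^c\}$. Lemma 5(ii) gives $n\mu_d(S_d^{\,\mathsf c})\to0$. Lemma 5(iii), with $\delta=\min(1,c/4)$, gives (1) with $\epsilon=1/2$. ∎
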